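# One More Gaussian, One More Logarithm: The Limits of Finite Mixtures in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the least mean squared error of $(\varepsilon,\delta)$-differentially private additive noise drawn from a mixture of $m$ Gaussians with arbitrary weights, means and covariances. The result holds under Euclidean sensitivity for every $m$, every dimension $d$, every $\varepsilon>0$ and every $0<\delta\le\min\{1,\varepsilon\}/10$. For unit sensitivity and fixed $d$, $\varepsilon$ and $m\ge2$, the error as $\delta\to0$ is asymptotic to $d(d+2)\varepsilon^{-2}\log^{(m)}(1/\delta)$, where the logarithm is iterated $m$ times. For fixed $d$ and $\varepsilon$, coming within any fixed factor above one of the best additive noise takes $\log^*(1/\delta)+\mathcal O(1)$ components.

Mixtures with a common variance are much weaker. In particular, for fixed $\delta\le1/4$ and $\varepsilon\to\infty$, the scalar mechanisms of Liu, Selvi and Wiesemann (2026) close at most a vanishing fraction of the optimality gap of the analytic Gaussian mechanism. The gains they report at $\varepsilon=10$ over non-Gaussian benchmarks are not attainable.

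## 1. Introduction

Differential privacy (DP; Dwork et al., 2006) limits how much one individual can influence a published statistic. The standard way to achieve it for a query $q$ with values in $\mathbb R^d$ is to release $q(D)+X$, where the noise $X\sim P$ does not depend on the database $D$. We normalize the Euclidean sensitivity to $\Delta=1$; in general, all squared errors are multiplied by $\Delta^2$. The release is $(\varepsilon,\delta)$-DP for every such query exactly when

$$P(A)\le e^\varepsilon P(A+\theta)+\delta\qquad\text{for all Borel }A\text{ and all }|\theta|\le1.\tag{1}$$

We then call $P$ *private*, and we call $\mathbb E|X|^2$ its *loss*.

The best single Gaussian is the analytic Gaussian mechanism of Balle and Wang (2018). It has two weaknesses, already for $d=1$. As $\delta\to0$, its loss grows like $2\varepsilon^{-2}\log(1/\delta)$, whereas the loss of the truncated Laplace mechanism stays bounded (Geng et al., 2020). As $\varepsilon\to\infty$, its loss decays like $1/(2\varepsilon)$, whereas the staircase mechanism attains order $e^{-2\varepsilon/3}$ (Geng and Viswanath, 2014).

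Liu, Selvi and Wiesemann (2026), henceforth LSW, propose to close this gap with finitely many Gaussians. Guided by the numerically optimal noise of Selvi et al. (2025), they place components of a common variance at the integers $|k|\le K$, with weights proportional to $e^{-|k|\varepsilon}$. They prove a strict improvement for large $\varepsilon$ and report numerically that almost the whole gap disappears. They leave three extensions open: other weights, unequal variances, and higher dimensions.

We determine what these extensions can achieve, even when they are combined and the means are also free. The decisive freedom is in the variances. With a common variance, a fixed number of components gains at most a constant factor in either of the limits above. With free variances, two components already attain the optimal rate as $\varepsilon\to\infty$. As $\delta\to0$, each added component replaces the dependence on $\delta$ by its logarithm.

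Section 2 gives intuition and discusses related work. Sections 3 and 4 treat common and free variances, respectively. Section 5 compares the bounds with reported numbers, and Section 6 concludes. The proofs are in the appendices.

## 2. Intuition, Context, and Limitations

Take $d=\varepsilon=1$. The log-density of a centered Gaussian with variance $\sigma^2$ becomes too steep for privacy near $|x|=\sigma^2$, where the density is roughly $e^{-\sigma^2/2}$. A wider component with variance $\tau^2$ and weight $w$ hides this tail if $w/\tau\gtrsim e^{-\sigma^2/2}$. It adds $w\tau^2$ to the loss, so we can afford $\tau^2\approx e^{\sigma^2/3}$. Its own tail can be hidden in the same way, and only the last component needs a variance of order $\log(1/\delta)$. Our main task is to show that no arrangement of means and covariances beats this tower, with constants that depend on neither $d$ nor $m$.

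Mixing over scales is an old idea. The Laplace law is a continuous Gaussian scale mixture (Andrews and Mallows, 1974), and Mohammady et al. (2020) randomize the scale of private noise to improve utility. The number of Gaussians needed to *approximate* a given function is studied by Ma, Wu and Yang (2024) for a common variance, and in *Sharp Gaussian Approximation on the Line* (2026) for free variances and signed weights. Privacy is a different requirement. Our mixtures need not lie within $\delta$ of any prescribed law, and this is why so few components suffice.

The lower bounds build on the packing method of Hardt and Talwar (2010), to which we add a covering argument by ellipsoids that reveals one component at a time. We rederive the rates for unrestricted noise and for a single Gaussian only as benchmarks; see also Steinke and Ullman (2016). Wei et al. (2026) show that one Gaussian is asymptotically optimal when $d\to\infty$ with $\varepsilon$ and a sufficiently small $\delta$ fixed. Theorem 4.1 shows that mixing can gain more than a constant factor only when $\varepsilon+\log(1/\delta)$ is large relative to $d$. We know of no earlier lower bound for private noise in terms of the number of Gaussian components.

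Our scope is a single release with data-independent additive noise. We claim no improvement under composition. The absolute constants are not optimized, and the limit in Theorem 4.3 is approached very slowly.

## 3. Mixtures with a Common Variance

An *$m$-mixture* is a law $\sum_{i=1}^m w_i\,\mathcal N(\mu_i,\Sigma_i)$ with positive weights and positive definite covariances. Components may repeat. We write $L_m$ for the infimum of the loss over private $m$-mixtures, and $L_*$ for the infimum over all private laws. The density of $\mathcal N(0,\sigma^2I)$ is denoted by $\phi_\sigma$.

In this section $d=1$. The *multi-Gaussian* and *quasi-Gaussian* densities of LSW are proportional to

$$\sum_{|k|\le K}e^{-|k|\varepsilon}\phi_\sigma(x-k)\qquad\text{and}\qquad e^\varepsilon\phi_\sigma(x)+\phi_\sigma(|x|-1).$$

Both are suited to the shift $\theta=1$, which aligns their peaks. A slightly smaller shift forces $\sigma$ to be large.

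**Proposition 3.1 (the mechanisms of LSW).** *Let $\varepsilon\ge5$ and $0<\delta\le1/4$. If the multi-Gaussian density, with any $K$, or the quasi-Gaussian density is private, then*

$$\sigma\ge\frac1{3+\sqrt{2\varepsilon+2\log2}}.$$

*Hence, for fixed $\delta$ and $\varepsilon\to\infty$, its loss $V$ satisfies $V\ge(1-o(1))L_1$ uniformly in $K$. The fraction $(L_1-V)/(L_1-L_*)$ of the gap that it closes is at most $o(1)$.*

Next we free the weights and the means.

**Theorem 3.2 (common variance).** *Let $V$ be the loss of a private $m$-mixture on $\mathbb R$ whose components have the same variance.*

*(i) If $0<\delta\le1/4$, then $V\ge m^{-2}(2+\sqrt{2\varepsilon})^{-2}$. If the means are also integers, then $V\ge\frac14(2+\sqrt{2\varepsilon})^{-2}$. For fixed $\delta$ and $\varepsilon\to\infty$, both bounds are attained up to a factor $1+o(1)$, the first for each fixed odd $m$ and the second with $m=3$.*

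*(ii) For fixed $\varepsilon$ and $m$, as $\delta\to0$,*

$$V\ge(2-o(1))\,\frac{\log(1/\delta)}{\lceil m/2\rceil\,\varepsilon^2}.$$

As $\varepsilon\to\infty$, optimizing the weights of the multi-Gaussian mechanism therefore gains a factor of exactly four over a single Gaussian. Matching the staircase rate with a common variance takes $\Omega(e^{\varepsilon/3}/\sqrt\varepsilon)$ components.

## 4. Mixtures with Free Variances

We now allow any dimension and arbitrary covariances. Define

$$\lambda=\log\frac{\min\{1,\varepsilon\}}\delta,\qquad u_1=\frac{\varepsilon+\lambda}d,\qquad u_{j+1}=\min\bigl\{u_j,\ \max\{1,\log u_j\}\bigr\}.$$

If $u_1>1$, this sequence takes logarithms until it reaches $1$. Otherwise it is constant. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 4.1 (the loss of $m$ Gaussians).** *For all $d\ge1$, $\varepsilon>0$, $0<\delta\le\min\{1,\varepsilon\}/10$ and $m\ge2$,*

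$$L_m\asymp\frac{d^2}{\varepsilon^2}\,\min\Bigl\{u_m,\ \ e^{-2\varepsilon/(d+2)}\Bigl(\frac{\varepsilon^2}{d^2}+u_{m-1}\Bigr)\Bigr\}.$$

*Mixtures of centered isotropic Gaussians attain this order. In the same range,*

$$L_1\asymp\frac{d^2}{\varepsilon^2}u_1,\qquad L_*\asymp\begin{cases}(d/\varepsilon)^2\min\{1,u_1\}&\text{if }\varepsilon\le d,\\ e^{-2\varepsilon/(d+2)}&\text{if }\varepsilon>d.\end{cases}$$

For $\varepsilon\le d$, the theorem says simply that $L_m/L_*\asymp\max\{1,u_m\}$. For $\varepsilon>d$, two Gaussians are within an absolute constant of optimal whenever $e^{-\varepsilon^2/d}\le\delta\le1/10$. The attaining mixtures are unimodal, so for a given $m$ multimodality is worth at most an absolute constant.

Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most $1$.

**Corollary 4.2.** *There is an absolute constant $C_0$ with the following property. For every $C\ge C_0$ and all $d,\varepsilon,\delta$ as in Theorem 4.1, the least $m$ with $L_m\le CL_*$ is*

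$$\log^*\frac{\varepsilon+\lambda}d-\log^*\frac\varepsilon d+\mathcal O_C(1).$$

When $d$ and $\varepsilon$ are fixed, we can identify the leading constant.

**Theorem 4.3 (iterated logarithm).** *Fix $d\ge1$, $\varepsilon>0$ and $m\ge2$. As $\delta\to0$,*

$$L_m=(1+o(1))\,\frac{d(d+2)}{\varepsilon^2}\,\log^{(m)}\frac1\delta.$$

Finally, any fixed share of the gap can be closed with a number of further components that does not depend on $\delta$.

**Theorem 4.4 (closing the gap).** *Fix $d\ge1$, $\varepsilon>0$ and $\eta>0$. As $\delta\to0$, the least $m$ with $L_m\le(1+\eta)L_*$ is $\log^*(1/\delta)+\mathcal O_{d,\varepsilon,\eta}(1)$.*

## 5. Numerical Comparison

The table concerns $d=1$ and $(\varepsilon,\delta)=(10,10^{-5})$. Its two-component entry is $0.9954\,\phi_{0.027}+0.0046\,\phi_{0.58}$, whose privacy is verified in Appendix D.

| Noise | $\mathbb E\lvert X\rvert$ | $\mathbb EX^2$ |
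|---|---|---|
| Analytic Gaussian | 0.40 | 0.25 |
| Multi-Gaussian, any $K$ (Proposition 3.1) | at least 0.104 | at least 0.017 |
| Laplace | 0.10 | 0.020 |
| Two centered Gaussians | 0.024 | 0.0023 |
| Staircase, tuned for each loss | 0.0067 | 0.00085 |

The second row uses $\mathbb E|X|\ge\sigma\sqrt{2/\pi}$ and holds for all $\delta\le1/4$. It conflicts with the numerical results in the May 2026 version of LSW. Their Table 1 reports a $98.31\%$ reduction of $\mathbb E|X|$ at this point, whereas at most $74\%$ is possible. Their Table 2 reports, for every listed $\delta$ at $\varepsilon=10$, an improvement over benchmarks that include the truncated Laplace mechanism. That mechanism has $\mathbb E|X|\le0.1$, so no private multi-Gaussian density attains any entry of this column.

Their analytical claim of a strict improvement for large $\varepsilon$ is consistent with our results, because that improvement is of lower order.

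## 6. Conclusions

We characterized the loss of private finite Gaussian mixtures up to absolute constants for $\delta\le\min\{1,\varepsilon\}/10$, and found its exact asymptotics as $\delta\to0$ with the other parameters fixed. A few unequal variances achieve what a common variance achieves only with many components. Two questions remain: the best constants at moderate privacy levels, and the corresponding law when privacy is required of a composition of many releases.

## A. Notation

Logarithms are natural. The centered closed ball of radius $R$ is $B_R$, the vector $Z$ is standard Gaussian in $\mathbb R^d$, and $\Phi$ is the standard normal cdf. Shifts always satisfy $|\theta|\le1$. The positive constants $c,C$ may change from line to line, and they are absolute unless stated otherwise.

We use $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, and the standard bounds

$$\Phi(-z)\le\tfrac12e^{-z^2/2},\qquad\mathbb P\bigl(|Z|\ge\sqrt d+z\bigr)\le e^{-z^2/2}\qquad(z\ge0).$$

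Completing the square gives, for $s<\tau$,

$$\sup_x\frac{\phi_s(x)}{\phi_\tau(x+\theta)}=\Bigl(\frac\tau s\Bigr)^d\exp\frac{|\theta|^2}{2(\tau^2-s^2)}.\tag{2}$$

For an integrable $f\ge0$, put

$$D_\varepsilon(f)=\sup_\theta\int\bigl(f(x)-e^\varepsilon f(x+\theta)\bigr)_+\,dx.$$

The density $f/\int f$ is private if and only if $D_\varepsilon(f)\le\delta\int f$.

## B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

We may assume $\sigma<1/3$. Apply (1) with $A=[-\sigma,\sigma]$ and $\theta=1-2\sigma$, so that $A+\theta=[1-3\sigma,1-\sigma]\subset(0,1)$.

In both densities the central Gaussian has weight at least $\tanh(\varepsilon/2)$. Thus $P(A)\ge\tanh(5/2)(1-2\Phi(-1))>0.67$.

In the multi-Gaussian density, the components with $k\ge1$ have total weight at most $e^{-\varepsilon}$, and each gives $A+\theta$ probability at most $\Phi(-1)$. Each other component gives it probability at most $\Phi(3-1/\sigma)$. In the quasi-Gaussian density, the normalized second term is at most $e^{-\varepsilon}\phi_\sigma(x-1)$ for $x>0$. In both cases, (1) yields

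$$0.67\le\Phi(-1)+e^\varepsilon\Phi(3-1/\sigma)+\tfrac14.$$

Since $\Phi(-1)<0.16$, we obtain $\frac14\le\frac12\exp\bigl(\varepsilon-(1/\sigma-3)^2/2\bigr)$, which is the bound on $\sigma$.

It follows that $V\ge\tanh(\varepsilon/2)\sigma^2\ge(1-o(1))/(2\varepsilon)$. Theorem 3.2(i) with $m=1$ gives $L_1\sim1/(2\varepsilon)$, and Laplace noise gives $L_*\le2/\varepsilon^2$. The remaining claims follow. ∎

### B.2. Proof of Theorem 3.2

Let $\sigma^2\le V$ be the common variance.

**Part (i).** Some $\theta\in[-1,1]$ has distance at least $h=1/m$ from all the means, because $m$ open intervals of length $2/m$ cannot cover $[-1,1]$. For integer means, take $\theta=h=1/2$ instead. We claim that $h\le(2+\sqrt{2\varepsilon})\sqrt V$, and may assume $h>2\sqrt V$. The interval $A=[-2\sqrt V,2\sqrt V]$ has probability at least $3/4$, so

$$\tfrac12\le e^\varepsilon P(A+\theta)\le\tfrac12\exp\Bigl(\varepsilon-\frac{(h-2\sqrt V)^2}{2V}\Bigr).$$

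This proves the claim and both lower bounds.

For attainment, use the means $2j/m$ with $|j|\le(m-1)/2$ and $h=1/m$, or the means $-1,0,1$ and $h=1/2$. Every point of $[-1,1]$ is then within $h$ of a mean. Give each nonzero mean the weight $\varepsilon^{-2}$, and set $\sigma=(1+\zeta)h/\sqrt{2\varepsilon}$ for a fixed $\zeta>0$. For large $\varepsilon$ and $|x|\le\sigma\log\varepsilon$, the density $f$ satisfies

$$e^\varepsilon f(x+\theta)\ge e^\varepsilon\varepsilon^{-2}e^{-(h/\sigma+\log\varepsilon)^2/2}\phi_\sigma(0)\ge\phi_\sigma(0)\ge f(x).$$

The remaining $x$ have mass at most $m\varepsilon^{-2}+2\Phi(-\log\varepsilon)\le\delta$. So $f$ is private, with loss $\sigma^2+\mathcal O(m\varepsilon^{-2})$. Let $\zeta\downarrow0$.

**Part (ii).** Sort the means increasingly, put $W_j=\sum_{i\ge j}w_i$, and fix $a>\varepsilon$. On $A=[\mu_j+a\sigma^2,\infty)$, the density of each component $i\le j$ decreases by a factor of at least $e^a$ under the shift $\theta=1$. Therefore

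$$\delta\ge P(A)-e^\varepsilon P(A+1)\ge(1-e^{\varepsilon-a})\Phi(-a\sigma)\,w_j-e^\varepsilon W_{j+1}.$$

With $T=e^\varepsilon/\bigl((1-e^{\varepsilon-a})\Phi(-a\sigma)\bigr)$, this gives $\delta+W_j\le(1+T)(\delta+W_{j+1})$.

After a reflection if necessary, the last $n=\lceil m/2\rceil$ components have weight at least $1/2$. Hence $(1+T)^n\delta\ge1/2$. As $\delta\to0$, this forces $a^2\sigma^2/2\ge(1-o(1))\log(1/\delta)/n$. Let $a\downarrow\varepsilon$. ∎

## C. Proofs for Section 4

Throughout this appendix, $\delta\le\min\{1,\varepsilon\}/10$, so that $\lambda\ge\log10$.

### C.1. Towers of Gaussians

**Lemma C.1.** *Let $0<a<\varepsilon$ and $g=\sum_{j=1}^nw_j\phi_{\sigma_j}$, where $w_j>0$, $\sigma_{j+1}^2\ge2\sigma_j^2$ and $a\sigma_n\ge\sqrt d$. Suppose that for all $j<n$,*

$$\frac{w_j}{w_{j+1}}\Bigl(\frac{\sigma_{j+1}}{\sigma_j}\Bigr)^d\exp\Bigl(-\frac{a^2\sigma_j^2}2\Bigl(1-\frac{\sigma_j^2}{\sigma_{j+1}^2}\Bigr)\Bigr)\le(\varepsilon-a)\sigma_j.\tag{3}$$

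*Then*

$$D_\varepsilon(g)\le(e^\varepsilon-1)\,\frac{2w_n}{\varepsilon\sigma_n}\,e^{-(a\sigma_n-\sqrt d)^2/2}.$$

*Proof.* Put $g_j=w_j\phi_{\sigma_j}$ and $b_j(x)=(|x|/\sigma_j^2-a)_+\,g_j(x)$, so that $|\nabla g_j|\le ag_j+b_j$.

Let $j<n$ and $\kappa=1-\sigma_j^2/\sigma_{j+1}^2\ge1/2$. Where $b_j>0$, write $|x|/\sigma_j=a\sigma_j+h$ with $h>0$. Then

$$\frac{b_j(x)}{g_{j+1}(x)}=\frac h{\sigma_j}\,\frac{w_j}{w_{j+1}}\Bigl(\frac{\sigma_{j+1}}{\sigma_j}\Bigr)^de^{-\kappa(a\sigma_j+h)^2/2}\le(\varepsilon-a)\,he^{-h^2/4}\le\varepsilon-a,$$

where the first inequality uses (3). Summing over $j$ gives $|\nabla g|\le\varepsilon g+b_n$.

The derivative of $t\mapsto e^{\varepsilon t}g(x+t\theta)$ is therefore at least $-e^{\varepsilon t}b_n(x+t\theta)$, and so

$$g(x)-e^\varepsilon g(x+\theta)\le\int_0^1e^{\varepsilon t}b_n(x+t\theta)\,dt.$$

Thus $D_\varepsilon(g)\le\varepsilon^{-1}(e^\varepsilon-1)\int b_n$. Finally, integrating the tail bound for $|Z|$ gives

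$$\int b_n=\frac{w_n}{\sigma_n}\mathbb E(|Z|-a\sigma_n)_+\le\frac{2w_n}{\sigma_n}e^{-(a\sigma_n-\sqrt d)^2/2}.\qquad∎$$

**Lemma C.2.** *Let $n\ge1$, $Y\ge\max\{1,u_n\}$ and $\tau^2=64dY/\varepsilon^2$. There is a positive combination $g$ of $n$ centered isotropic Gaussian densities with*

$$g\ge\phi_\tau,\qquad\int|x|^2g\le2d\tau^2,\qquad D_\varepsilon(g)\le\delta.$$

*Proof.* Put $Y_1=Y$ and $Y_{j+1}=e^{Y_j}\ge2Y_j$. Since $u_j\le e^{u_{j+1}}$ for every $j$, we have $Y_n\ge u_1$.

Take $\sigma_j^2=64dY_j/\varepsilon^2$, $w_j=(Y_1/Y_j)^2$ and $a=\varepsilon/2$. The left side of (3) is at most $Y_{j+1}^{2+d/2}e^{-4dY_j}\le1$, and the right side is $4\sqrt{dY_j}\ge1$. Lemma C.1 gives

$$D_\varepsilon(g)\le(e^\varepsilon-1)e^{-dY_n}\le(e^\varepsilon-1)e^{-\varepsilon-\lambda}\le\delta.$$

The first term of $g$ is $\phi_\tau$, and $\int|x|^2g=d\tau^2\sum_jY_1/Y_j\le2d\tau^2$. ∎

### C.2. Bounds for arbitrary noise

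Let $P$ be private with loss $V<\infty$. Put $\rho=2\sqrt V$ and $B=B_\rho$, so that $P(B)\ge3/4$. We also use the normalized loss $U=\varepsilon^2V/d^2$.

**Lemma C.3.** *If $|x|\le1$, then $P(B+x)\ge\frac12e^{-\varepsilon}$. If $\varepsilon|x|\le\lambda/3$, then $P(B+x)\ge\frac14e^{-\varepsilon(|x|+1)}$.*

*Proof.* The first claim follows directly from (1). For the second, apply (1) in $k=\lceil|x|\rceil$ steps to get $\frac34\le e^{k\varepsilon}P(B+x)+\delta\sum_{i=0}^{k-1}e^{i\varepsilon}$. The last term is at most

$$\frac{\delta e^{\varepsilon|x|}}{1-e^{-\varepsilon}}\le1.6\,e^{-2\lambda/3}<\frac12.\qquad∎$$

**Lemma C.4.** *If $\varepsilon\le d$, then $U\ge c\min\{1,u_1\}$. If $\varepsilon>d$, then $V\ge ce^{-2\varepsilon/(d+2)}$.*

*Proof.* Suppose $\varepsilon\le d$. Put

$$k=\min\{d,\lceil\varepsilon+\lambda\rceil\},\qquad R=\max\Bigl\{1,\frac{\min\{\lambda,k\}}{3\varepsilon}\Bigr\}.$$

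Since $\varepsilon\le k\le\varepsilon+1.5\lambda$, we have $k/6\le\varepsilon R\le k$.

The marginal $P'$ of $P$ on any $k$ coordinates is private. Let $V',\rho',B'$ be the corresponding quantities. Lemma C.3 gives $P'(B'+x)\ge\frac14e^{-2k}$ for $|x|\le R$. As $\int P'(B'+x)\,dx=\operatorname{vol}B'$, we get $\rho'^k\ge\frac14e^{-2k}R^k$. Hence $V'\ge ck^2/\varepsilon^2$. Averaging over the choice of coordinates gives $V\ge cdk/\varepsilon^2$, which proves the first claim.

Suppose $\varepsilon>d$. We may assume $\rho<1/4$. Integrate $P(B+x)\ge\frac12e^{-\varepsilon}$ over the shell $1/2\le|x|\le1$, which has at least half the volume of $B_1$. Only points of norm at least $1/4$ contribute, so

$$\tfrac14e^{-\varepsilon}\le\rho^d\,\mathbb P(|X|\ge1/4)\le4\rho^{d+2}.\qquad∎$$

### C.3. Revealing the components one at a time

Now let $P=\sum_{i=1}^mw_iP_i$ be a private $m$-mixture, with $P_i=\mathcal N(\mu_i,\Sigma_i)$. We measure each component by a regularized determinant. Set

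$$v=V/d,\qquad Q_i=\Sigma_i+\mu_i\mu_i^\top+vI,\qquad r_i^2=(\det Q_i)^{1/d},$$

and order the components so that $r_1\le\dots\le r_m$. We have $Q_i\succeq vI$, and $r_i^2\le\operatorname{tr}Q_i/d$ by the arithmetic-geometric mean inequality. Hence

$$\sum_iw_ir_i^2\le2v,\qquad v\le r_1^2\le2v.\tag{4}$$

The next lemma says that large components put little mass near the origin.

**Lemma C.5.** *If $j<m$ and $R^2\ge V$, then*

$$\sum_{i>j}w_iP_i(B_{2R})\le\frac{2v}{r_{j+1}^2}\Bigl(\frac{e^4R^2}{d\,r_{j+1}^2}\Bigr)^{d/2}.$$

*Proof.* Put $s=R^2/d\ge v$, $S=\Sigma_i+sI$ and $z=\mu_i^\top S^{-1}\mu_i$. The indicator of $B_{2R}$ is at most $\exp(2d-|x|^2/(2s))$. A Gaussian integral then gives

$$P_i(B_{2R})\le\frac{e^{2d}s^{d/2}e^{-z/2}}{\sqrt{\det S}}\le\frac{e^{2d}s^{d/2}}{\sqrt{(1+z)\det S}}\le\Bigl(\frac{e^4s}{r_i^2}\Bigr)^{d/2}.$$

The last step uses $(1+z)\det S=\det(S+\mu_i\mu_i^\top)\ge\det Q_i$. By (4), $\sum_{i>j}w_i\le2v/r_{j+1}^2$, and the claim follows. ∎

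Privacy requires mass near every point of a large ball. The small components cannot supply all of it, so the next component cannot be too large.

**Lemma C.6 (covering).** *Let $1\le j\le m$, $t\ge4\sqrt d$ and $R\ge2jtr_j$. Suppose that $P(B+x)\ge p$ for all $x\in B_R$, where $p\ge2e^{-(t-4\sqrt d)^2/2}$. Then $j<m$ and*

$$r_{j+1}^2\le4e^4\,v\,(4/p)^{2/(d+2)}.$$

*Proof.* The ellipsoid $\{x:|Q_i^{-1/2}x|\le t\}$ has the same volume as $B_{tr_i}$. The ellipsoids with $i\le j$ therefore cover at most a fraction $j(2j)^{-d}\le1/2$ of $B_R$. Let $G$ be the uncovered part.

Fix $x\in G$ and $i\le j$, and write $X_i=\mu_i+\Sigma_i^{1/2}Z$. If $X_i\in B+x$, then $Q_i\succeq vI$ gives

$$|Q_i^{-1/2}X_i|>t-\rho/\sqrt v=t-2\sqrt d.$$

On the other hand, $Q_i\succeq\mu_i\mu_i^\top$ and $Q_i\succeq\Sigma_i$ give $|Q_i^{-1/2}X_i|\le1+|Z|$. Thus $P_i(B+x)\le\mathbb P(|Z|>t-3\sqrt d)\le p/2$.

It follows that $\sum_{i>j}w_iP_i(B+x)\ge p/2$ on $G$, and in particular $j<m$. By (4), $R\ge8\sqrt V\ge\rho$, so $B+x\subset B_{2R}$ for $x\in G$. Integrating over $G$ and dividing by $\operatorname{vol}B_R$ yields

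$$\frac p4\le\Bigl(\frac\rho R\Bigr)^d\sum_{i>j}w_iP_i(B_{2R})\le\Bigl(\frac{4e^4v}{r_{j+1}^2}\Bigr)^{(d+2)/2}.$$

Here the first inequality is Fubini's theorem, and the second uses Lemma C.5 with $\rho^2=4dv$. ∎

Put $y_i=\varepsilon^2r_i^2/d$. Then (4) gives $U\le y_1\le2U$.

**Lemma C.7 (chain).** *For $1\le j\le m$,*

$$u_{m-j+1}\le z_j:=200j^2\max\{1,\varepsilon/d,y_j\}.$$

*Proof.* We first show that

$$\text{either }u_1\le z_j,\qquad\text{or }j<m\text{ and }z_{j+1}\le e^{z_j}.\tag{5}$$

Let $y=\max\{1,\varepsilon/d,y_j\}$. If $\lambda/d<120j^2y$, then $u_1\le121j^2y\le z_j$. Otherwise, set

$$t=20j\sqrt{dy},\qquad R=40j^2dy/\varepsilon,\qquad p=e^{-43j^2dy}.$$

We check the hypotheses of Lemma C.6. Since $r_j\le\sqrt{dy}/\varepsilon$, we have $R\ge2jtr_j$. Since $\varepsilon R\le\lambda/3$ and $\varepsilon\le dy$, Lemma C.3 gives $P(B+x)\ge p$ on $B_R$. Finally, $2e^{-(t-4\sqrt d)^2/2}\le2e^{-128j^2dy}\le p$.

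Hence $j<m$ and, because $U\le y$,

$$y_{j+1}\le4e^4\,U\,e^{90j^2y}\le e^{100j^2y}=e^{z_j/2}.$$

It follows that $z_{j+1}\le200(j+1)^2e^{z_j/2}\le4z_je^{z_j/2}\le e^{z_j}$. This proves (5).

We now use downward induction on $j$. For $j=m$, (5) gives $u_1\le z_m$. For $j<m$, the first alternative gives $u_{m-j+1}\le u_1\le z_j$. The second gives $u_{m-j}\le z_{j+1}\le e^{z_j}$, so that $u_{m-j+1}\le\max\{1,\log u_{m-j}\}\le z_j$. ∎

### C.4. Proof of Theorem 4.1

**Lower bounds.** Lemma C.4 gives the lower bounds on $L_*$. Consider a private $m$-mixture with $m\ge1$. Lemma C.7 with $j=1$ gives

$$u_m\le400\max\{1,\varepsilon/d,U\}.\tag{6}$$

*Case 1: $\varepsilon\le d$.* If $u_m>400$, then (6) gives $U\ge u_m/400$. Otherwise $u_m\le400\min\{1,u_1\}$, and Lemma C.4 gives $U\ge cu_m$.

*Case 2: $\varepsilon>d$ and $U>\varepsilon/(400d)$.* Then (6) gives $U\ge cu_m$ directly.

*Case 3: $\varepsilon>d$ and $U\le\varepsilon/(400d)$.* Here $v\le1/(400\varepsilon)$. Apply Lemma C.6 with $j=1$, $R=1$, $t=7\sqrt\varepsilon$ and $p=\frac12e^{-\varepsilon}$. Its hypotheses follow from Lemma C.3 and the inequalities

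$$2tr_1\le14\sqrt{2\varepsilon v}\le1,\qquad2e^{-(t-4\sqrt d)^2/2}\le2e^{-9\varepsilon/2}\le p.$$

We conclude that $m\ge2$ and $y_2\le CUe^{2\varepsilon/(d+2)}$. Lemma C.4 also gives $\varepsilon^2/d^2\le CUe^{2\varepsilon/(d+2)}$. Lemma C.7 with $j=2$ now yields

$$\frac{\varepsilon^2}{d^2}+u_{m-1}\le\frac{\varepsilon^2}{d^2}+800\max\Bigl\{\frac\varepsilon d,y_2\Bigr\}\le CUe^{2\varepsilon/(d+2)}.$$

In every case $U$ is at least a constant times one of the two terms in the theorem. Case 3 cannot occur for $m=1$, so the lower bound on $L_1$ follows as well.

**Upper bound by the first term.** Let $m\ge1$. If $u_1\ge1$, apply Lemma C.2 with $n=m$ and $Y=u_m$. Since $\int g\ge1$, the normalized density is private and has loss at most $128(d/\varepsilon)^2u_m$.

If $u_1<1$, apply Lemma C.2 in dimension one with $n=1$. It shows that $\mathcal N(0,\sigma^2)$ is private for $\sigma^2=64(\varepsilon+\lambda)/\varepsilon^2$. By rotation invariance, $\mathcal N(0,\sigma^2I)$ is private in $\mathbb R^d$. Its loss is $64(d/\varepsilon)^2u_1$, and $u_1=u_m$.

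**Upper bound by the second term.** Let $m\ge2$. If $\varepsilon<6d$, the second term is at least $cu_m$ and there is nothing more to prove.

Otherwise, apply Lemma C.2 at the privacy level $\varepsilon-1$, with $n=m-1$ and $Y=\varepsilon^2/d^2+u_{m-1}$. This is allowed because passing to $\varepsilon-1$ leaves $\lambda$ unchanged and does not increase any $u_j$. We obtain $g\ge\phi_\tau$ with $\tau^2\ge64/d$. Set

$$\gamma=e^{1-\varepsilon/(d+2)}\le e^{-1},\qquad f=g+\gamma^{-2}\phi_{\gamma\tau}.$$

By (2),

$$\gamma^{-2}\phi_{\gamma\tau}(x)\le\gamma^{-d-2}e^d\,\phi_\tau(x+\theta)\le e^{\varepsilon-2}g(x+\theta).$$

Hence $f(x)-e^\varepsilon f(x+\theta)\le g(x)-e^{\varepsilon-1}g(x+\theta)$, and so $D_\varepsilon(f)\le\delta$. Since $\int f\ge\gamma^{-2}\ge1$, the normalized density is a private $m$-mixture. Its loss is at most

$$3d\tau^2\gamma^2\le C(d/\varepsilon)^2e^{-2\varepsilon/(d+2)}Y.$$

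Finally, $u_m=u_{m-1}=\min\{1,u_1\}$ for large $m$, so $L_*\le L_m$ gives the upper bounds on $L_*$. ∎

### C.5. Proof of Corollary 4.2

Put $E=\max\{1,\varepsilon/d\}$. By Theorem 4.1, there are absolute constants $c_1,C_1$ such that, for all $m\ge1$,

$$\frac{L_m}{L_*}\ge c_1\frac{u_m}{E^2},\qquad\frac{L_{m+1}}{L_*}\le C_1\Bigl(1+\frac{u_m}{E^2}\Bigr).$$

Let $j$ be the first index with $u_j\le E$. The second inequality shows that $j+1$ components suffice when $C\ge C_0:=2C_1$.

Conversely, $L_m\le CL_*$ implies $u_m\le CE^2/c_1$. If $E$ exceeds a threshold depending on $C$, then $u_{m+1}\le E$. Otherwise $u_m=\mathcal O_C(1)$, and the sequence is at most $1$ after $\mathcal O_C(1)$ further steps. In both cases $j\le m+\mathcal O_C(1)$.

Finally, $\log^*u_i=(\log^*u_1-i+1)_+$ and $\log^*E=\log^*(\varepsilon/d)\le\log^*u_1$. Therefore $j=\log^*u_1-\log^*(\varepsilon/d)+\mathcal O(1)$. ∎

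### C.6. Proof of Theorem 4.3

Constants may now depend on the fixed parameters.

**Upper bound.** Fix $a\in(0,\varepsilon)$ and $\beta>(d+2)/a^2$. Put $h_j=\log^{(m-j+1)}(1/\delta)$, so that $h_{j+1}=e^{h_j}$ and $h_m=\log(1/\delta)$. Take $\sigma_j^2=\beta h_j$, $w_1=1$, and $w_j=1/h_j$ for $j\ge2$.

The left side of (3) is at most $h_{j+1}^{\,1+d/2-a^2\beta/2+o(1)}$, which tends to zero. For small $\delta$, Lemma C.1 therefore gives $D_\varepsilon(g)\le\delta^{a^2\beta/2-o(1)}\le\delta$. The normalized density is private and has loss at most $d\beta(h_1+m-1)$. Let $a\uparrow\varepsilon$ and $\beta\downarrow(d+2)/\varepsilon^2$.

**Lower bound.** Put $h=\log^{(m)}(1/\delta)$ and $H=e^h$. Since $m\ge2$, we have $\delta\le e^{-H}$. Consider a private $m$-mixture, for which we may assume $V\le Ch$.

We have $u_{m-1}\ge cH$, so Lemma C.7 with $j=2$ gives $r_2^2\ge cH$. By (4), $w_1\to1$, and hence $|\mu_1|^2+\operatorname{tr}\Sigma_1\le2V$ for small $\delta$. The Gaussian tail bound and Lemma C.5 with $R=h^2$ give

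$$P_1(\mathbb R^d\setminus B_{h^2})\le e^{-ch^3},\qquad\sum_{i\ge2}w_iP_i(B_{2h^2})\le H^{-1-d/2+o(1)}.\tag{7}$$

Let $\sigma^2$ be the least eigenvalue of $\Sigma_1$, with unit eigenvector $\theta$. Fix $a>\varepsilon$ and put

$$A=\{x\in B_{h^2}:\ \theta^\top(x-\mu_1)\ge a\sigma^2\}.$$

On $A$, the shift by $\theta$ decreases the density of $P_1$ by a factor of at least $e^a$. Also $A+\theta\subset B_{2h^2}$. Thus (1) and (7) give

$$e^{-H}\ge\delta\ge w_1(1-e^{\varepsilon-a})\bigl(\Phi(-a\sigma)-e^{-ch^3}\bigr)-H^{-1-d/2+o(1)}.$$

It follows that $\Phi(-a\sigma)\le H^{-1-d/2+o(1)}$, that is, $a^2\sigma^2\ge(d+2-o(1))h$. Since $V\ge w_1d\sigma^2$, letting $a\downarrow\varepsilon$ completes the proof. ∎

### C.7. Proof of Theorem 4.4

As $\delta\downarrow0$, the value $L_*$ increases to a limit $\bar L$, which is positive and finite by Theorem 4.1. The same theorem gives $L_m\ge c_{d,\varepsilon}u_m$. So $L_m\le(1+\eta)L_*$ forces $u_m=\mathcal O(1)$, and hence $m\ge\log^*(1/\delta)-\mathcal O(1)$.

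For the converse, it suffices to build private mixtures with $\log^*(1/\delta)+\mathcal O(1)$ components whose loss exceeds $\bar L$ by an arbitrarily small fixed amount. The parameters $s,\zeta,R$ below do not depend on $\delta$, and the constants $c,C$ depend on neither $\delta$ nor $R$.

**Step 1: a purely private density with light tails.** Private laws with loss at most $\bar L+\delta$ form a tight family. A weak limit $P$ along $\delta\to0$ has loss at most $\bar L$. It satisfies (1) with $\delta=0$, as one sees by testing against continuous functions with values in $[0,1]$.

For a small $s>0$, the bounded density $p_0=P*\phi_s$ satisfies $p_0(x)\le e^\varepsilon p_0(x+\theta)$. So does $p_0(x)^{1-\zeta}e^{-\zeta\varepsilon|x|}$ for $\zeta\in(0,1)$. This function has exponential tails and is at most $p_0(x)+e^{-\varepsilon|x|}$. By dominated convergence, its normalization $p$ has loss at most $\bar L+2ds^2$ for small $\zeta$.

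**Step 2: a finite core.** Restrict $p$ to $B_R$, round each coordinate toward zero on a fine grid, and convolve with $\phi_s$. For a sufficiently fine grid, the result is a finite positive combination $f_0$ of Gaussian densities with

$$\sup|f_0-p*\phi_s|\le Ce^{-cR},\qquad\int f_0\ge1-Ce^{-cR},\qquad\int|x|^2f_0\le\bar L+3ds^2.$$

The density $p*\phi_s$ satisfies the same pointwise inequality as $p$. Hence $f_0(x)-e^\varepsilon f_0(x+\theta)\le Ce^{-cR}$ everywhere. For $|x|\ge2R$ we also have $f_0(x)\le\phi_s(x/2)$. For large $R$, these two bounds imply

$$f_0(x)-e^\varepsilon f_0(x+\theta)\le R^{-3}(e^{\varepsilon/2}-1)\,\phi_R(x)\qquad\text{for all }x,\theta.\tag{8}$$

**Step 3: a tower for the tails.** Apply Lemma C.2 at the privacy level $\varepsilon/2$ with $\tau=R$, taking $n$ to be the first index with $u_n\le1$. Then $n=\log^*(1/\delta)+\mathcal O(1)$. Put $f=f_0+R^{-3}g$. By (8) and $g\ge\phi_R$,

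$$f(x)-e^\varepsilon f(x+\theta)\le R^{-3}e^{\varepsilon/2}\bigl(g(x)-e^{\varepsilon/2}g(x+\theta)\bigr).$$

Thus $D_\varepsilon(f)\le R^{-3}e^{\varepsilon/2}\delta\le\delta\int f$ for large $R$. The normalized density is private, and its loss is at most

$$\frac{\bar L+3ds^2+2d/R}{1-Ce^{-cR}}.$$

Choosing $s$ small and then $R$ large completes the proof. ∎

## D. Omitted Details in the Numerical Comparison

Let $s=0.027$, $\tau=0.58$, $w=0.0046$ and $f=(1-w)\phi_s+w\phi_\tau$. By symmetry it suffices to consider $\theta\in[0,1]$. By (2),

$$\phi_s(x)\le96\,\phi_\tau(x+\theta)\le0.95\,e^{10}w\,\phi_\tau(x+\theta).$$

Since $0.05\,e^{10}>e^7$, it follows that

$$f(x)-e^{10}f(x+\theta)\le w\bigl(\phi_\tau(x)-e^7\phi_\tau(x+\theta)\bigr).$$

The right side is nonpositive for $x\le1.8$, because there $(2x\theta+\theta^2)/(2\tau^2)<7$. Hence $D_{10}(f)\le w\,\Phi(-1.8/\tau)<5\cdot10^{-6}$, and $f$ is $(10,10^{-5})$-private.
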